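# A POISSON KERNEL PROOF OF THE ERROR BOUNDS FOR BAYESIAN QUADRATURE ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $n\ge2$ and $s'\ge s>(n-1)/2$. Dare (2026) showed that Bayesian quadrature of Sobolev order $s'$, on any finite set of at least two distinct points of $S^{n-1}$, has worst-case error at most $Ch^s\rho^{s'-s}$ in the Sobolev space of order $s$. Here $h$ is the fill distance, $\rho$ is the mesh ratio, and $C$ depends only on $n,s,s'$. His proof quotes a theorem on kernel interpolation of functions outside the native space. This paper gives a short, self-contained proof of the same statement which uses no interpolation theory. All estimates involving the design come from the triangle inequality, applied to the closed form of the Poisson kernel. The argument treats all admissible real orders and all fill distances at once, and it covers the normalized weights without further work.

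Keywords: Bayesian quadrature; Poisson kernel; Spherical quadrature; Worst-case error.

## INTRODUCTION

Let $n\geq 2$, and let $\sigma$ be surface measure on the unit sphere $S^{n-1}\subset\mathbb R^n$. We study the approximation of

$$I(f)=\int_{S^{n-1}}f\,d\sigma \tag{1.1}$$

by a weighted sum

$$\widehat V_w(f;X)=\sum_{x\in X}w_xf(x) \tag{1.2}$$

over a finite design $X\subset S^{n-1}$. Such sums occur in stereology, where the nucleator of Gundersen (1988) estimates a volume from finitely many radial measurements.

The Bayesian weights minimize the worst-case error in a chosen Sobolev space. The main result of Dare (2026), his Theorem 2.1, bounds their error even when the integrand is less smooth than that space requires. His proof is a short reduction to Narcowich *et al.* (2007, Thm. 5.5), which carries the difficulty. That theorem rests on the construction of polynomials which both interpolate and approximate, and on the error estimates of Hubbert and Morton (2004). Dare needs one further argument to remove a smallness condition on the fill distance, and another to treat the normalized weights.

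Here we work with the quadrature error directly. Up to constant factors, its square is a weighted integral of a single function $E_w(\varepsilon)$, the Poisson energy of the error at scale $\varepsilon$. The Sobolev order enters only through the weight in this integral. Two observations then prove the theorem.

1. Below the separation radius, the Poisson matrix is dominated by its diagonal. This determines the size of $E_w$ there and lets us compare different Sobolev orders.
2. Above the fill distance, the Poisson kernel hardly changes when a point is moved to a nearby node. This produces weights for which $E_w$ is exponentially small there.

Apart from the standard description of the Sobolev spaces, the only result about the sphere that we quote is the classical expansion (2.3) of the Poisson kernel.

Section 2 contains the notation, a comparison with earlier proofs, and the proof of the theorem and its corollary. Section 3 is not needed for that proof. It records a shortened derivation of Dare's confidence interval for randomly rotated designs.

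## THE DETERMINISTIC FRAMEWORK

Put $d=n-1$, $S=S^{n-1}$ and $\omega=\sigma(S)$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of $L^2(\sigma)$, and $f_X=(f(x))_{x\in X}$. The constants implied by $\lesssim$ and $\asymp$ depend only on $n$ and the Sobolev orders. The cap $B(y,r)=\{z\in S:|z-y|<r\}$ has area $\asymp r^d$ for $0<r\le2\pi$.

Let $(Y_{k,j})_j$ be a real orthonormal basis of the spherical harmonics of degree $k$, and let $\lambda_k=k(k+n-2)$. For real $L\ge0$, let $\Pi_L$ be the span of the harmonics of degree at most $L$. For $t>d/2$, the Sobolev space $\mathbb H^t$ is a Hilbert space of continuous functions with norm and reproducing kernel

$$\|f\|_{\mathbb H^t}^2=\sum_{k,j}(1+\lambda_k)^t\langle f,Y_{k,j}\rangle^2,\qquad K_t(x,y)=\sum_{k,j}(1+\lambda_k)^{-t}Y_{k,j}(x)Y_{k,j}(y).$$

For weights $w\in\mathbb R^X$, the *worst-case error* $e_t(X,w)$ is the norm of the functional $I-\widehat V_w(\,\cdot\,;X)$ on $\mathbb H^t$. Parseval's identity gives

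$$e_t(X,w)^2=\sum_{k\ge0}(1+\lambda_k)^{-t}a_k,\qquad a_k=\sum_j\big(I(Y_{k,j})-\widehat V_w(Y_{k,j};X)\big)^2. \tag{2.1}$$

The same quantity equals $\omega-2\,\mathbf 1^\top w+w^\top K_t(X)w$, where $K_t(X)=(K_t(x,y))_{x,y\in X}$ is positive definite. The *Bayesian weights* and the *normalized weights* are

$$W_*^t=K_t(X)^{-1}\mathbf 1,\qquad W_0^t=\frac{\omega\,W_*^t}{\mathbf 1^\top W_*^t}. \tag{2.2}$$

The first minimizes $e_t(X,w)$ over all $w$, and the second minimizes it subject to $\mathbf 1^\top w=\omega$. We use no other property of these weights.

With $d_S$ the geodesic distance, the fill distance, separation radius and mesh ratio are

$$h_X=\max_{u\in S}\min_{x\in X}d_S(u,x),\qquad q_X=\frac12\min_{\substack{x,y\in X\\x\ne y}}d_S(x,y),\qquad \rho_X=\frac{h_X}{q_X}.$$

Call a set *$q$-separated* if $|x-y|\ge q$ for any two of its distinct points. Since $\frac2\pi d_S(x,y)\le|x-y|\le d_S(x,y)$, the set $X$ is $q_X$-separated, and every point of $S$ is within Euclidean distance $h_X$ of $X$.

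**The Poisson kernel.** For $0<\varepsilon<1$ and $x,y\in S$, we have

$$P_\varepsilon(x,y):=\sum_{k,j}(1-\varepsilon)^kY_{k,j}(x)Y_{k,j}(y)=\frac{\varepsilon(2-\varepsilon)}{\omega\,|(1-\varepsilon)x-y|^{n}}, \tag{2.3}$$

with uniform convergence in $x,y$; see Stein and Weiss (1971, Chap. IV). Thus $P_\varepsilon$ is symmetric and positive, and it has integral $1$ in each variable. Its value on the diagonal is

$$D_\varepsilon=\frac{2-\varepsilon}{\omega\,\varepsilon^{d}}.$$

The associated integral operator, also written $P_\varepsilon$, multiplies harmonics of degree $k$ by $(1-\varepsilon)^k$. It is therefore a contraction on $L^2(\sigma)$.

The distance $\ell=|(1-\varepsilon)x-y|$ satisfies $\ell\ge\varepsilon$, and hence $|x-y|\le\varepsilon+\ell\le2\ell$. Also $|(1-\varepsilon)x-z|\le\ell+|y-z|$. Inserting these bounds in (2.3) gives a form of Harnack's inequality:

$$\frac{P_\varepsilon(x,y)}{P_\varepsilon(x,z)}\le\left(1+\frac{|y-z|}{\max\{\varepsilon,\ |x-y|/2\}}\right)^{n},\qquad x,y,z\in S. \tag{2.4}$$

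**The energy.** With $a_k$ as in (2.1), define

$$E_w(\varepsilon)=\sum_{k\ge0}(1-\varepsilon)^ka_k .$$

Euler's beta integral gives

$$\int_0^1\varepsilon^{2t-1}(1-\varepsilon)^k\,d\varepsilon=\frac{\Gamma(2t)\,k!}{\Gamma(k+1+2t)}\asymp(1+k)^{-2t}\asymp(1+\lambda_k)^{-t}.$$

Multiplying by $a_k\ge0$ and summing over $k$, we obtain

$$e_t(X,w)^2\asymp\int_0^1\varepsilon^{2t-1}E_w(\varepsilon)\,d\varepsilon. \tag{2.5}$$

We need one estimate for the energy. *There is a constant $A=A(n)>0$ such that, if $X$ is $q$-separated with $0<q\le\pi$, then*

$$\Big|E_w(\varepsilon)-a_0-D_\varepsilon|w|^2\Big|\le Aq^{-d}|w|^2\qquad\text{for all } w\in\mathbb R^X,\ 0<\varepsilon<1. \tag{2.6}$$

To prove this, note that $I(Y_{k,j})=0$ for $k\ge1$, so that

$$E_w(\varepsilon)-a_0=\sum_{x,y\in X}w_xw_y\Big(P_\varepsilon(x,y)-\frac1\omega\Big).$$

The caps $B(y,q/2)$, $y\in X$, are disjoint and have a common area $b\asymp q^d$. In particular, $\#X/\omega\le1/b$. If $x\ne y$ belong to $X$ and $z\in B(y,q/2)$, then $|y-z|\le|x-y|/2$, so (2.4) gives $P_\varepsilon(x,y)\le2^nP_\varepsilon(x,z)$. Averaging over $z$ and summing over $y$ yields

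$$\sum_{y\in X\setminus\{x\}}P_\varepsilon(x,y)\le\frac{2^n}{b}\int_SP_\varepsilon(x,z)\,\sigma(dz)=\frac{2^n}b .$$

Hence $E_w(\varepsilon)-a_0-D_\varepsilon|w|^2$ is the quadratic form of a symmetric matrix whose absolute row sums are at most $(2^n+1)/b$. Now (2.6) follows from $|w_xw_y|\le(w_x^2+w_y^2)/2$.

**Earlier proofs.** Narcowich *et al.* (2007) replace a rough function by an interpolating polynomial of degree about $1/q_X$ which is also a near-best approximation. They then apply the estimate for smooth functions, which Hubbert and Morton (2004) obtain from local charts, Sobolev extensions and local polynomial approximation. In Euclidean space, Brownlee and Light (2004) use mollification for the replacement, and Kanagawa *et al.* (2020) obtain quadrature bounds for rough functions in terms of the separation radius. Both still need a separate estimate for smooth functions. For $s=s'$, Ehler *et al.* (2019) pass to a separated subset and quote two theorems, one on the existence of exact positive rules and one on their Sobolev error. These works also treat other norms or domains, which we do not consider.

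The proof below uses none of these theorems, but several of its ideas are known.

- Brandolini *et al.* (2014) write Sobolev kernels as superpositions of heat kernels, of which (2.5) is an analogue. For probability measures they also pass from higher to lower smoothness; see also Brauchart *et al.* (2014). That result does not apply here, since Bayesian weights can be negative.
- Diagonal dominance on separated points is a standard tool (Narcowich and Ward, 1991). Step 1 is a Bernstein-type inequality. As in Mhaskar *et al.* (2010), it is obtained by comparison with the norm of the coefficient vector.
- Step 2 follows the outline of Ehler *et al.* (2019) and uses the norming-set argument of Jetter *et al.* (1999). Inequality (2.10) is a Marcinkiewicz–Zygmund inequality of the kind proved by Mhaskar *et al.* (2001). For harmonic extension in related problems, see Ortega-Cerdà and Pridhnani (2013).

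The simplification is that the explicit inequality (2.4) supplies everything that both steps need.

**Theorem 2.1** (Dare, 2026)**.** *Let $n\ge2$ and $s'\ge s>(n-1)/2$. There is a constant $C=C(n,s,s')$ such that every finite set $X\subset S^{n-1}$ of at least two distinct points satisfies*

$$e_s(X,W_*^{s'})\le C\,h_X^s\rho_X^{s'-s}. \tag{2.7}$$

*That is, $|I(f)-\widehat V_{W_*^{s'}}(f;X)|\le Ch_X^s\rho_X^{s'-s}\|f\|_{\mathbb H^s}$ for all $f\in\mathbb H^s$.*

*Proof.* Write $q=q_X$ and $h=h_X$.

*Step 1. Every weight vector $w\in\mathbb R^X$ satisfies*

$$e_s(X,w)\lesssim q^{s-s'}e_{s'}(X,w). \tag{2.8}$$

Put $\delta=q\min\{1/2,(2A\omega)^{-1/d}\}$. Then $\delta<1$, because $q\le\pi/2$. For $\varepsilon\le\delta$ we have $Aq^{-d}\le D_\varepsilon/2$, so (2.6) gives $E_w(\varepsilon)\asymp a_0+\varepsilon^{-d}|w|^2$. For $t\in\{s,s'\}$ we have $2t>d$, and therefore

$$\int_0^\delta\varepsilon^{2t-1}E_w(\varepsilon)\,d\varepsilon\asymp\delta^{2t}\big(a_0+\delta^{-d}|w|^2\big).$$

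The expression in parentheses does not depend on $t$. Hence

$$\int_0^\delta\varepsilon^{2s-1}E_w(\varepsilon)\,d\varepsilon\lesssim\delta^{2(s-s')}\int_0^\delta\varepsilon^{2s'-1}E_w(\varepsilon)\,d\varepsilon .$$

The same inequality holds for the integrals over $(\delta,1)$, since there $\varepsilon^{2s}\le\delta^{2(s-s')}\varepsilon^{2s'}$. Adding the two inequalities and using (2.5) proves (2.8).

*Step 2. There are weights $v\in\mathbb R^X$ with*

$$\mathbf 1^\top v=\omega,\qquad e_{s'}(X,v)\lesssim h^{s'}. \tag{2.9}$$

Let $Z$ be a maximal $h$-separated subset of $X$. Let $T:S\to Z$ send each point to a nearest point of $Z$, with ties broken by a fixed ordering. By maximality, each point of $X$ is at distance less than $h$ from $Z$. Thus $|Ty-y|<2h$ for all $y\in S$.

Set $L=1/(20nh)$. We first show that

$$\|p\circ T-p\|\le\tfrac12\|p\|,\qquad p\in\Pi_L. \tag{2.10}$$

If $L<1$, then $p$ is constant and the left side vanishes. Otherwise put $\eta=1/(2L)=10nh$. For $k\le L$ we have $(1-\eta)^k\ge1-k\eta\ge1/2$, so $p=P_\eta g$ for some $g\in\Pi_L$ with $\|g\|\le2\|p\|$. By (2.4), the ratio $P_\eta(x,Ty)/P_\eta(x,y)$ and its reciprocal are at most $(1+\frac1{5n})^n<e^{1/5}<\frac54$. Consequently,

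$$|p(Ty)-p(y)|\le\frac14\int_SP_\eta(x,y)\,|g(x)|\,\sigma(dx).$$

Since $P_\eta$ is a contraction, the right side has $L^2$ norm at most $\frac14\|g\|\le\frac12\|p\|$. This proves (2.10).

Each cell $T^{-1}(z)$ lies in $B(z,2h)$ and so has area $\lesssim h^d$. Hence (2.10) gives

$$|I(p)|\le\sqrt\omega\,\|p\|\le2\sqrt\omega\,\|p\circ T\|\lesssim h^{d/2}|p_Z|,\qquad p\in\Pi_L .$$

Thus $p_Z\mapsto I(p)$ is a well-defined linear functional of norm $\lesssim h^{d/2}$ on a subspace of $\mathbb R^Z$. Let $v$ be the vector in this subspace which represents it. Then $|v|^2\lesssim h^d$, and the rule with weights $v$ is exact on $\Pi_L$. In particular, $\mathbf 1^\top v=\omega$, and the numbers $a_k$ of this rule vanish for $0\le k\le L$.

For $k>L$ and $0<\varepsilon<1$, we have

$$(1-\varepsilon)^k\le(1-\varepsilon/2)^{2k}\le e^{-L\varepsilon/2}(1-\varepsilon/2)^k.$$

Combining this with (2.6) for the $h$-separated set $Z$, we get

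$$E_v(\varepsilon)\le e^{-L\varepsilon/2}E_v(\varepsilon/2)\lesssim e^{-L\varepsilon/2}\big((h/\varepsilon)^d+1\big).$$

Now (2.5) and the substitution $\varepsilon=hu$ give

$$e_{s'}(Z,v)^2\lesssim h^{2s'}\int_0^\infty u^{2s'-1}(u^{-d}+1)\,e^{-u/(40n)}\,du .$$

The integral is finite because $2s'>d$. Extending $v$ by zero to $X$ proves (2.9).

*Conclusion.* Take $w=W_*^{s'}$. By (2.8), the minimality of $w$, and (2.9),

$$e_s(X,w)\lesssim q^{s-s'}e_{s'}(X,w)\le q^{s-s'}e_{s'}(X,v)\lesssim q^{s-s'}h^{s'}=h^s\rho_X^{s'-s}. \tag{2.11}$$

This is (2.7). □

The normalized weights need no new estimate.

**Corollary 2.2** (Dare, 2026)**.** *For $n,s,s'$ and $X$ as in Theorem 2.1, we have $e_s(X,W_0^{s'})\le C'h_X^s\rho_X^{s'-s}$ with $C'=C'(n,s,s')$.*

*Proof.* The weights $v$ in (2.9) satisfy the constraint $\mathbf 1^\top v=\omega$, so (2.11) also holds for $w=W_0^{s'}$. □

## STOCHASTIC IMPLICATIONS

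Fix a design $X_0$ of $N$ points, and let $X_R=RX_0$, where $R$ is Haar distributed on $\mathrm{SO}(n)$. Rotations preserve the fill distance and the mesh ratio, so for $N\ge2$ the bounds of Section 2 are the same for every realization of $R$.

To turn such bounds into intervals computed from data, Dare (2026, Thm. 3.1) estimates $\|f\|_{\mathbb H^s}$ by least squares. For completeness we include that result. The argument is his, written without coordinates. The only other change is to use that the tail contains no harmonics of degree at most $F$. This removes a factor $(1+\lambda_F)^{s/2}$ from his constant.

For $F\in\mathbb N_0$, let

$$\gamma=\min\{|u_{X_0}|:u\in\Pi_F,\ \|u\|=1\}.$$

This is the smallest singular value of the harmonic design matrix, so $\gamma>0$ is his full-rank assumption.

**Theorem 3.1.** *Let $n\ge2$, $s>(n-1)/2$ and $f\in\mathbb H^s$, and let $p$ be the orthogonal projection of $f$ onto $\Pi_F$. Assume that $\gamma>0$ and $\|f-p\|_{\mathbb H^s}\le\tau$. Let $\widehat p\in\Pi_F$ be the least-squares fit to $f$ on $X_R$, and put*

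$$\kappa=\frac{N}{\omega\gamma^2},\qquad U=\|\widehat p\|_{\mathbb H^s}+\sqrt{20\kappa}\,\tau .$$

*With probability at least $0.95$, we have $\|p\|_{\mathbb H^s}\le U$ and, for all weights $w$,*

$$|I(f)-\widehat V_w(f;X_R)|\le(U^2+\tau^2)^{1/2}\,e_s(X_R,w).$$

*Proof.* Put $g=f-p$, so that $(1+\lambda_F)^s\|g\|^2\le\tau^2$. By rotation invariance of $\Pi_F$ and $\sigma$, we have $\gamma\|u\|\le|u_{X_R}|$ for all $u\in\Pi_F$. The vector $(\widehat p-p)_{X_R}$ is an orthogonal projection of $g_{X_R}$, so $\gamma\|\widehat p-p\|\le|g_{X_R}|$. Each point $Rx$ is uniformly distributed on $S$, and hence

$$\mathbb E\|\widehat p-p\|_{\mathbb H^s}^2\le\frac{(1+\lambda_F)^s}{\gamma^2}\,\mathbb E|g_{X_R}|^2=\kappa(1+\lambda_F)^s\|g\|^2\le\kappa\tau^2 .$$

By Markov's inequality, $\|\widehat p-p\|_{\mathbb H^s}\le\sqrt{20\kappa}\,\tau$ with probability at least $0.95$. On this event $\|p\|_{\mathbb H^s}\le U$, and

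$$\|f\|_{\mathbb H^s}^2=\|p\|_{\mathbb H^s}^2+\|g\|_{\mathbb H^s}^2\le U^2+\tau^2.$$

The error bound now follows from the definition of $e_s$. □
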